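# EXACT MINIMAX EXPONENTS FOR POWER FUNCTIONS IN THE GAUSSIAN ERRORS-IN-VARIABLES MODEL

Claude

*Autonomous unpublished manuscript*

We study the regression function $\beta x^\alpha$, $0\le\alpha\le1$, when both variables are observed with Gaussian errors of known variances. The coefficient $\beta$ and the covariate, whose law is unknown, lie in given compact intervals of $(0,\infty)$. For known $\alpha$, we determine the logarithm of the minimax risk up to a factor $1+o(1)$, uniformly in $\alpha$. It depends on the rational approximations of $\alpha$. For irrational $\alpha$, the supremum of the $u$ for which the risk is $O(n^{-u})$ is an explicit function of the continued fraction of $\alpha$, and it takes every value in $[0,1/2]$. When $\alpha$ is unknown in a nondegenerate closed interval $A\subset[0,1]$ and the variance of the log-covariate is bounded below by a small constant, the minimax risk is
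$$\exp\Big\{-(1+o(1))\log n\,\sqrt{\frac{q_A\log\log\log n}{2\log\log n}}\Big\},$$
where $q_A$ is the least denominator of a fraction in $A$. A moment estimator without a bandwidth attains these rates.

*Key words and phrases.* Errors-in-variables model, semi-parametric estimation, minimax rate, Diophantine approximation, interpolation.

## 1. Introduction

Suppose that we observe $n$ independent pairs $(Y_i,Z_i)$ with
$$\begin{cases}Y_i=\beta X_i^{\alpha}+\xi_i,\\ Z_i=X_i+\varepsilon_i.\end{cases}\tag{1.1}$$
The errors are independent centered Gaussian variables with known variances. The $X_i$ are hidden, and their common law, supported by a compact interval of $(0,\infty)$, is a nuisance parameter. We wish to estimate $\beta$, and later the pair $(\beta,\alpha)$.

Linear and polynomial regression functions can be estimated at the rate $n^{-1/2}$ (see [1], [4]). For a general regression function, Taupin [14] constructed a consistent estimator and bounded its rate in terms of the regularity of the function. Her bound is $n^{-1/2}$ for polynomials and exponentials, and $\exp\{-c\sqrt{\log n}\}$ for functions analytic in a strip. Butucea and Taupin [3] obtained the parametric rate for many more functions by means of smoothing weights, and asked whether it can always be reached. Both papers concern upper bounds. With Gaussian errors, the Fourier decay conditions which give polynomial rates in [3] force the regression function to be a quotient of entire functions (compare Stefanski [13]). This excludes $x^\alpha$ for $0<\alpha<1$.

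Another approach seeks estimating equations that are unbiased for every law of the covariate. See Tsiatis and Ma [16], Bonhomme [2] and, for approximately unbiased equations, Dhaene and Weidner [6]. The parametric rate then depends on the existence of a nondegenerate equation.

The examples of [14] suggest a question: what is the best rate when the degree of a monomial is allowed to be a real number? Regularity cannot decide this, since all the functions $x^\alpha$ are analytic and uniformly bounded on one complex neighborhood of the support. We show that the answer is arithmetic.

The reason can be seen from the moments. The data give unbiased estimates of
$$m_{jk}=\beta^k\,\mathbb E X^{j+k\alpha},\qquad j,k\ge0 .$$
If $\alpha=p/q$, then $\beta^q=m_{0q}/m_{p0}$. If $\alpha$ is irrational, no two exponents $j+k\alpha$ coincide, and the function $\lambda\mapsto\mathbb EX^\lambda$ has to be interpolated between them. The difficult case is intermediate. Then $q\alpha-p$ is too large to be neglected, but so small that the exponents form tight clusters, which the data resolve only in part.

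Our main result, Theorem 3.1, gives the outcome of this competition for all $\alpha\in[0,1]$ and all large $n$. Two consequences follow. For a fixed irrational $\alpha$, the worst exponent of the minimax rate along $n$ is
$$\min_{K\ge2}\frac{K(K+1)+\kappa}{2K(K+1+\kappa)},\qquad \kappa=\limsup_{s\to\infty}\frac{\log\log q_{s+1}}{q_s\log q_s},$$
where the $q_s$ are the denominators of the convergents of $\alpha$, and the value is $0$ if $\kappa=\infty$. When $\alpha$ ranges over an interval, the hardest values lie near its simplest fraction. A further argument shows that not knowing $\alpha$ costs nothing more on the logarithmic scale.

Our lower bounds remain valid in larger models, such as those of [14] and [3], where less is known about $\xi$ and $X$. Our upper bounds use both the known variances and the compact support.

Several ideas come from elsewhere. Continued fractions govern the rates of Johnstone and Raimondo [8] for boxcar deconvolution, where the arithmetic enters through the convolution operator. The closest analytic work is that of Coman and Poletsky [5], who related the size of polynomials on the curve $(e^t,e^{\alpha t})$ to the continued fraction of $\alpha$. Our growth estimate for exponential sums follows the interpolation method of Tijdeman [15]. The duality in the lower bound is in the spirit of [7] and [11], and the estimator is a variant of the denoised method of moments of Wu and Yang [18].

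Section 2 defines the estimator and Section 3 states the main result. Section 4 applies it to fixed exponents, and Section 5 treats an unknown exponent. The proofs are in Section 6, except for the interpolation estimates, which are in the Appendix.

## 2. Construction of the estimator

The following assumptions hold throughout.

ASSUMPTIONS.

(A1) The variables $X_i,\varepsilon_i,\xi_i$ are independent, $\varepsilon_i\sim\mathcal N(0,1)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

(A2) We have $\beta\in\Theta$, $X_i\in I$ and $0\le\alpha\le1$. Here $\Theta$ and $I$ are known compact intervals of $(0,\infty)$ with nonempty interiors.

NOTATION 1. Let $J=\log I$ and let $\mathcal G$ be the set of probability measures on $J$. The law of $\log X$ is $G\in\mathcal G$, and $M_G(\lambda)=\int e^{\lambda t}dG(t)$. For $\theta=(\beta,\alpha,G)$ put $m_{jk}(\theta)=\beta^kM_G(j+k\alpha)$.

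### 2.1. Estimation of the moments

The monic Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_j(x+\varepsilon)=x^j$ and
$$\mathbb E\,\mathrm{He}_j(x+\varepsilon)^2=\sum_l\binom jl^2l!\,x^{2(j-l)}\le j!\,(1+x^2)^j .$$
Let $B$ bound $1+x^2$ and $\sigma^2+\beta^2x^{2\alpha}$ for all values allowed by (A2). Then
$$\widehat m_{jk}=n^{-1}\sum_{i=1}^n\mathrm{He}_j(Z_i)\,\sigma^k\mathrm{He}_k(Y_i/\sigma)$$
has mean $m_{jk}(\theta)$ and variance at most $B^{j+k}j!\,k!/n$.

### 2.2. The criterion

Put $a_{jk}=\{(4B)^{j+k}j!\,k!\}^{1/2}$ and
$$S_n(\theta)=\sum_{j,k\ge0}\frac{|\widehat m_{jk}-m_{jk}(\theta)|}{a_{jk}},\qquad \Delta(\theta,\widetilde\theta)=\sum_{j,k\ge0}\frac{|m_{jk}(\theta)-m_{jk}(\widetilde\theta)|}{a_{jk}} .$$
The criterion $S_n$ is almost surely finite and continuous, $\mathcal G$ being compact for the weak topology. When $\alpha$ is known, let $\widehat\theta=(\widehat\beta,\alpha,\widehat G)$ be a measurable minimizer of $S_n$ over $\Theta\times\{\alpha\}\times\mathcal G$. At the true value $\theta$,
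$$\mathbb E\,\Delta(\theta,\widehat\theta)\le2\,\mathbb E S_n(\theta)\le8n^{-1/2}.\tag{2.1}$$

## 3. Asymptotic properties

For known $\alpha$, the minimax risk is
$$R_n(\alpha)=\inf_{T_n}\ \sup_{\beta\in\Theta,\,G\in\mathcal G}\mathbb E|T_n-\beta| .$$

NOTATION 2. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and set
$$L=\log n,\qquad d=\frac L{\log L},\qquad H(w,\gamma)=\sum_{i\ge0}(1-2w-2i\gamma)_+ .$$
For an integer $q\ge1$ define $\gamma_q\in(0,\infty]$ by $\|q\alpha\|=n^{-\gamma_q}$. When $\gamma_q<1/2$, put
$$\chi_q=\frac{q\log(q/\gamma_q)}{\log L},$$
and let $v_q\in(0,1/2)$ be the unique solution of $v=\chi_qH(v,\gamma_q)$. Finally, let
$$u_n(\alpha)=\min\Big\{\tfrac12,\ \inf_{q:\,\gamma_q<1/2}(\gamma_q+v_q)\Big\}.$$

**THEOREM 3.1.** *Under* (A1) *and* (A2), *uniformly in $\alpha\in[0,1]$,*
$$R_n(\alpha)=n^{-(1+o(1))\,u_n(\alpha)} .$$
*The maximal risk of $\widehat\beta$ satisfies the same relation.*

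REMARK 3.1. The error is relative, so the statement keeps its precision when $u_n(\alpha)$ tends to zero. The lower bound uses only laws with densities bounded above and below.

REMARK 3.2. The formula can be read as follows. The moment of order $j=xd$ has standard error about $n^{-(1-x)/2}$, and an $i$th divided difference inside a cluster multiplies this error by $n^{i\gamma_q}$. Thus about $qd\,H(v,\gamma_q)$ interpolation conditions are available with precision $n^{-v}$. Each one reduces the bias by a factor of about $q/\gamma_q$, and $v_q$ balances bias and noise. The distance from $q\alpha$ to the nearest integer supplies the remaining factor $n^{-\gamma_q}$.

REMARK 3.3. A fixed known exponent $\alpha>1$ reduces to $1/\alpha$. Exchange the two observations, take $\beta X^\alpha/\sigma$ as the covariate and take $(\sigma/\beta)^{1/\alpha}$ as the coefficient. The resulting model contains, and is contained in, models satisfying (A1) and (A2). Since $u_n$ does not depend on $\Theta$, $I$ or $\sigma$, the exponent of the risk is $u_n(1/\alpha)$.

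## 4. Applications

For irrational $\alpha$ define
$$\kappa(\alpha)=\limsup_{q\to\infty}\frac{\log\log(1/\|q\alpha\|)}{q\log q}\in[0,\infty].$$
This is the number $\kappa$ of the introduction. Indeed, by [9],
$$\frac1{2q_{s+1}}<\|q_s\alpha\|<\frac1{q_{s+1}},\qquad \|q\alpha\|\ge\|q_s\alpha\|\quad\text{for }1\le q<q_{s+1}.\tag{4.1}$$
With $K$ running over the integers, let
$$\vartheta(\kappa)=\min_{K\ge2}\frac{K(K+1)+\kappa}{2K(K+1+\kappa)},\qquad\vartheta(\infty)=0 .$$
The function $\vartheta$ is continuous and decreases strictly from $1/2$ to $0$.

**COROLLARY 4.1.** *Under* (A1) *and* (A2), *for every known irrational $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{\log(1/R_n(\alpha))}{\log n}=\vartheta(\kappa(\alpha)),\qquad\limsup_{n\to\infty}\frac{\log(1/R_n(\alpha))}{\log n}=\frac12 .$$

EXAMPLE (The threshold for the exponent $1/2$). For irrational $\alpha$, we have $R_n(\alpha)=n^{-1/2+o(1)}$ if and only if $\log\log q_{s+1}=o(q_s\log q_s)$. This holds for all irrational numbers that are not Liouville numbers, and for many Liouville numbers.

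EXAMPLE (A prescribed exponent). Given $0<\kappa<\infty$, choose the partial quotient of rank $s+1$ equal to $\lceil\exp(q_s^{\kappa q_s})\rceil$. Then $\kappa(\alpha)=\kappa$, so every exponent in $(0,1/2)$ occurs. For instance, $\vartheta(1)=13/30$ and $\vartheta(4)=1/3$.

EXAMPLE (No polynomial rate). The irrational numbers such that $\|q\alpha\|<\exp(-e^{q^2})$ for infinitely many $q$ form a dense $G_\delta$ set. On this set $\kappa=\infty$, and no estimator has maximal risk $O(n^{-u})$ for any $u>0$. Yet the regression function is a known analytic function multiplied by a coefficient that stays away from zero.

## 5. Estimation of $\alpha$

Let $A\subset[0,1]$ be a closed interval with nonempty interior, and let $q_A$ be the least denominator of a rational number in $A$. Put
$$u_n^*=\Big(\frac{q_A\log\log\log n}{2\log\log n}\Big)^{1/2}.$$
The pair $(\beta,\alpha)$ is not identified when $X$ is constant. We therefore fix $0<V_0\le|J|^2/36$ and let $\mathcal G_0$ be the set of $G\in\mathcal G$ with variance at least $V_0$. The estimator now minimizes $S_n$ over $\Theta\times A\times\mathcal G_0$, and (2.1) still holds.

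**THEOREM 5.1.** *Under* (A1) *and* (A2), *the minimax risk over $\Theta\times A\times\mathcal G_0$ for estimating $\beta$ with absolute loss is $n^{-(1+o(1))u_n^*}$. The same is true for estimating $\alpha$. The minimizer of $S_n$ attains both rates.*

REMARK 5.1. For $A=[0.6,0.8]$ the hardest exponents lie near $2/3$, and for $A=[0.7,0.8]$ they lie near $3/4$. In view of the iterated logarithms, the theorem describes an asymptotic obstruction. It should not be read as a numerical approximation at usual sample sizes.

## 6. Proofs

We first bound $u_n(\alpha)$. We then prove the lower and upper bounds of Theorem 3.1, followed by Corollary 4.1 and Theorem 5.1.

To obtain uniformity, we let $\alpha$ depend on $n$ and pass to subsequences freely. The positive constants $c,C$ do not depend on $n$ or on the parameter values. Once $q$ is chosen, we write $\gamma,\chi,v$ for $\gamma_q,\chi_q,v_q$. We let $p$ be an integer nearest to $q\alpha$ and put $\delta=|q\alpha-p|=n^{-\gamma}$. Note that $0\le p\le q$.

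We repeatedly use the following consequence of the Hermite–Genocchi formula. For complex $\tau$, a divided difference of order $i$ of $\lambda\mapsto e^{\lambda\tau}$ at points of $[0,x]$ has modulus at most
$$|\tau|^ie^{x|\operatorname{Re}\tau|}/i!\,.\tag{6.1}$$

### 6.1. Size of the exponent

For $0\le w<1/2$ and $0<\gamma<1/2$, comparison with an integral gives
$$\frac{(1-2w)^2}{4\gamma}\le H(w,\gamma)\le1+\frac{(1-2w)^2}{4\gamma}\le\frac1\gamma .\tag{6.2}$$
Hence, with $\Lambda=q/\gamma>2$,
$$\tfrac14(1-2v)^2\Lambda\log\Lambda\le v\log L\le\Lambda\log\Lambda .\tag{6.3}$$
In particular,
$$v\le\tfrac12-c\quad\text{implies}\quad\Lambda=o(\log L).\tag{6.4}$$

**LEMMA 6.1.** *We have $\inf_{\alpha\in A}u_n(\alpha)\sim u_n^*$.*

PROOF. Suppose that $\alpha\in A$ and $\gamma+v\le2u_n^*$. By (6.4), $\gamma\ge1/\log L$ eventually, so $\|q\alpha\|\to0$. As $A$ is compact, this forces $q\ge q_A$ for large $n$. By (6.2),
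$$(\gamma+v)^2\ge4\gamma v\ge(1-2v)^2\chi\ge(1-o(1))\frac{q_A\log(1/u_n^*)}{\log L}\sim(u_n^*)^2 .$$
Conversely, take $q=q_A$ and choose $\alpha\in A$ with $\gamma=u_n^*/2$. Then $\chi\sim(u_n^*)^2$ and $v\le\chi\{1+1/(4\gamma)\}\sim u_n^*/2$. □

Taking $A=[0,1]$, we obtain, uniformly in $\alpha$,
$$\exp\{O(d\log\log L)\}=n^{o(u_n(\alpha))}.\tag{6.5}$$

### 6.2. Proof of Theorem 3.1: the lower bound

Let $\beta$ be the midpoint of $\Theta$ and let $G_0$ be the uniform law on $J$. For an entire function $P$ on $\mathbb C^2$, write $P_t(s)=P(e^t,\beta e^{\alpha t+s})$. Let $\mathcal P_n$ be the set of those $P$ which satisfy
$$|P(x,y)|\le\exp\{C_1(1+|x|^2+|y|^2)\},\qquad\int|P_t(0)|\,dG_0(t)\le n^{-1/2},$$
where $C_1$ is a large constant fixed in the next proof. Call $r\in(0,1]$ *admissible* if
$$|P_t(s)-P_t(0)|\le n^{-1/2}/8\qquad\text{for all }P\in\mathcal P_n,\ t\in J,\ |s|\le r .$$

**LEMMA 6.2.** *Let $r$ be admissible, and let $\zeta$ be a real affine function with $|\zeta|\le r$ on $J$. There is a law $G$, with $1/3\le dG/dG_0\le3$, such that the following two laws of the sample are within $1/2$ in total variation: the law with regression function $\beta x^\alpha$ and nuisance parameter $G$, and the law with regression function $\beta x^\alpha e^{\zeta(\log x)}$ and nuisance parameter $G_0$.*

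PROOF. Let $\widetilde g$ be the density of $(Z,Y)$ under the second law. For measurable $h$ with $|h|\le1/2$, let $g_h$ be the possibly unnormalized density given by $\beta x^\alpha$ and $(1+h)G_0$. The functions $(g_h-\widetilde g)/\widetilde g$ form a convex subset of $L_2(\widetilde g)$. Its distance to zero is
$$\sup_{\|\psi\|_{L_2(\widetilde g)}\le1}\ \inf_h\int\psi\,(g_h-\widetilde g).\tag{6.6}$$

Let $\eta$ be the density of $(\varepsilon,\xi)$, and put $P(x,y)=\int\psi(z,z')\eta(z-x,z'-y)\,dz\,dz'$. The mixing measure of $\widetilde g$ has bounded support, so
$$\widetilde g(z,z')\ge c\,\eta(z,z')e^{-C(|z|+|z'|)} .$$
By the Cauchy–Schwarz inequality, $P$ is entire and obeys the growth bound defining $\mathcal P_n$ for a suitable $C_1$.

Set $\beta_P=\int|P_t(0)|dG_0$. Then $P/\max(1,\sqrt n\beta_P)$ belongs to $\mathcal P_n$. The infimum in (6.6) therefore equals
$$\int\{P_t(0)-P_t(\zeta(t))\}dG_0(t)-\frac{\beta_P}2\le\frac{\max(n^{-1/2},\beta_P)}8-\frac{\beta_P}2\le\frac{n^{-1/2}}8 .$$
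Thus some $h$ satisfies $\int(g_h-\widetilde g)^2/\widetilde g\le1/(16n)$.

Let $G$ be $(1+h)G_0$ divided by its mass, which lies in $[1/2,3/2]$. The chi-square divergence for one observation is then at most $1/(4n)$. For the sample it is at most $e^{1/4}-1<1$, which gives the result. □

Take $\zeta\equiv r$, with $r$ small. Le Cam's two-point inequality [17] gives $R_n(\alpha)\ge cr$. The lower bound thus follows from the next proposition.

**PROPOSITION 6.1.** *There is an admissible $r=n^{-(1+o(1))u_n(\alpha)}$.*

PROOF. By the growth bound, $cn^{-1/2}$ is always admissible. We may therefore assume that some $q$ satisfies
$$u:=\gamma+v=(1+o(1))u_n(\alpha)\le\tfrac12-c .$$
Write $\Xi$ for any factor of the form $\exp\{C(\Lambda d+d\log\log L)\}$. We have $\Xi=n^{o(u)}$. This follows from (6.5) if $\Lambda$ is bounded. If $\Lambda\to\infty$, we also use $\Lambda d\le CvL/\log\Lambda$, which comes from (6.3).

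Fix $P\in\mathcal P_n$ and put $f(t)=P_t(0)$. Cauchy's inequalities give
$$f(t)=\sum_{j,k}f_{jk}e^{(j+k\alpha)t},\qquad|f_{jk}|\le C^{\ell+1}\ell^{-\ell/2},\quad\ell=j+k .$$
Let $t_0$ be the midpoint of $J$, and let $\mathcal M_R$ be the maximum of $|f|$ on $|t-t_0|\le R$.

*Step 1: a growth estimate.* Let $w\in\{0,v\}$ and $1\le T\le C\Lambda$. We claim that, if $|t-t_0|\le T$ and $|\operatorname{Re}t|\le C$, then
$$|f(t)|\le\Xi\,\{T^{qdH(w,\gamma)}\mathcal M_1+n^{-1/2+w}\}.\tag{6.7}$$

Put $x_i=1-2w-2i\gamma$. For each $i\ge0$ with $x_i>0$, list the multiples of $1/q$ in $[0,x_id]$. Together these lists give nodes $\mu_1,\dots,\mu_N\in[0,d]$, counted with multiplicity, where
$$N=qdH(w,\gamma)+O(1/\gamma)\asymp\Lambda d .$$
Let $\Pi$ be the Hermite interpolation polynomial of $\lambda\mapsto e^{\lambda(t-t_0)}$ at these nodes. Then
$$f(t)=\Pi(\partial)f(t_0)+\sum_{j,k}f_{jk}e^{(j+k\alpha)t_0}\{e^{(j+k\alpha)(t-t_0)}-\Pi(j+k\alpha)\}.\tag{6.8}$$
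By Cauchy's inequalities,
$$\Big|\prod_{l\le i}(\partial-\mu_l)f(t_0)\Big|\le\mathcal M_1\sum_{l=0}^i\binom ild^{i-l}l!\le\mathcal M_1\,i!\,e^d .$$
Newton's formula and (6.1) now bound the first term of (6.8) by $NT^Ne^{Cd}\mathcal M_1$. This is within the first term of (6.7).

Next fix $(j,k)$. The point $j+kp/q$ lies in $[0,\ell]$ and is within $\ell\delta$ of $j+k\alpha$. Its multiplicity as a node is at least
$$\nu=\#\{i:\ x_i>0,\ \ell\le x_id\}.$$
Since $\ell/d\ge x_\nu$, we have
$$\delta^\nu n^{-\ell/(2d)}\le n^{-1/2+w}.\tag{6.9}$$
Moreover, $T^N/N!\le(C/d)^N$. By (6.1), the expression in braces in (6.8) has modulus at most
$$\frac{T^N}{N!}e^{C(d+\ell)}(d+\ell)^N\delta^\nu\le\Xi\,e^{C\Lambda\ell}\delta^\nu .$$
For $\ell\le d$ we have $\ell^{-\ell/2}\le n^{-\ell/(2d)}(\log L)^{d/2}$. By (6.9), these terms contribute at most $\Xi n^{-1/2+w}$. By (6.4), $e^{C\Lambda}d^{-1/2}\to0$, so the remaining terms contribute at most
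$$\Xi\sum_{\ell>d}(e^{C\Lambda}d^{-1/2})^\ell\le\Xi\,d^{-d/2}\le\Xi\,n^{-1/2}.$$
This proves (6.7).

*Step 2: a bound for $\mathcal M_1$.* Fix $R=4+|J|$. The primitive of $f$ vanishing at $t_0$ is bounded by $Cn^{-1/2}$ on $J$, and by $R\mathcal M_R$ on $|t-t_0|\le R$. The harmonic measure of $J$ in this disc is at least a constant $c_0\in(0,1)$ on $|t-t_0|\le2$. The two-constants theorem [12] and Cauchy's inequality give
$$\mathcal M_1\le Cn^{-c_0/2}\mathcal M_R^{1-c_0}.$$
On the other hand, (6.7) with $w=0$ and $T=R$ gives $\mathcal M_R\le\Xi(\mathcal M_1+n^{-1/2})$. Together these inequalities imply $\mathcal M_1\le\Xi n^{-1/2}$.

*Step 3: passage to nearby curves.* Let $K=\lceil1/\gamma\rceil$. For $t\in J$ and integers $0\le l<K$,
$$P_t\big(2\pi\mathrm il(q\alpha-p)\big)=f(t+2\pi\mathrm ilq).$$
Apply (6.7) with $w=v$ and $T=C\Lambda$. Since $\Lambda^{qdH(v,\gamma)}=n^{\chi H(v,\gamma)}=n^v$, these $K$ values have modulus at most $\Xi n^{-1/2+v}$.

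The function $P_t$ is bounded by $C$ on the unit disc, and $K\delta\to0$. Interpolate it at these $K$ equally spaced points, and bound the remainder by Hermite's contour formula. For $|s|\le2\delta$ we obtain
$$|P_t(s)|\le(CK)^K(\Xi n^{-1/2+v}+\delta^K)\le\Xi n^{-1/2+v}.$$
Thus $|P_t(s)-P_t(0)|\le\Xi n^{-1/2+v}|s|/\delta$ for $|s|\le\delta$. It follows that $r=\delta n^{-v}/(8\Xi)=n^{-u+o(u)}$ is admissible. □

### 6.3. Proof of Theorem 3.1: the upper bound

Put $Q_n=\lceil(\log L)^2\rceil$. By Dirichlet's theorem, we can choose coprime $p,q$ with
$$1\le q\le Q_n,\qquad\delta=|q\alpha-p|<1/Q_n .\tag{6.10}$$
Let $W_{jk}=C^{j+k+q}\{(j+q)!\,(k+q)!\}^{1/2}$, with $C$ a large constant. The following lemma is proved in the Appendix.

**LEMMA 6.3.** *Assume* (6.10), *$\gamma<1/2$ and $q/\gamma\to\infty$. Let*
$$0\le w\le\tfrac12-c,\qquad\frac c{\log L}\le b\le\min\{1,(1+o(1))\chi H(w,\gamma)\}.$$
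*There are a number $m\ge\sqrt L$ and finitely many polynomials $c_{jk}(\lambda)$ for which*
$$U_\lambda(t,s)=\sum_{j,k}c_{jk}(\lambda)e^{(j+k\alpha)t+ks}$$
*has the following properties. For any fixed $C$, uniformly in $0\le\lambda\le Cm$ and $-C\le t\le C$:*

(a) $|U_\lambda(t,0)-e^{\lambda t}|\le n^{-b+o(b)}$;

(b) $\sum|c_{jk}(\lambda)|W_{jk}\le n^{1/2-w+o(b)}e^{O(d)}$;

(c) $|U_\lambda(t,s)|\le n^{o(b)}$ *for complex $s$ with $|s|\le\delta$.*

*If $\gamma$ is bounded away from zero, then $m\asymp bL/(q\log q)$.*

Let $F$ be the Laplace transform of a signed measure on $J+J$ with total variation $\mathrm{TV}(F)$. By (a),
$$|F(\lambda)|\le\mathrm{TV}(F)\,n^{-b+o(b)}+\Big|\sum c_{jk}(\lambda)F(j+k\alpha)\Big|.\tag{6.11}$$
We also use the following identity, valid for continuous $\phi$:
$$\int_0^1\{\phi(\lambda+\omega)-\phi(\lambda+\omega')\}d\lambda=\int_{\omega'}^{\omega}\{\phi(\lambda+1)-\phi(\lambda)\}d\lambda .\tag{6.12}$$

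Consider $\theta=(\beta,\alpha,G)$ and $\widetilde\theta=(\widetilde\beta,\alpha,\widetilde G)$ at distance $\Delta$. Write
$$z=\widetilde\beta/\beta,\quad M=M_G,\quad\widetilde M=M_{\widetilde G},\quad D=M-\widetilde M,\quad\phi=\log(M/\widetilde M),\quad\Delta_*=1+\sqrt n\,\Delta .$$
Fix $\rho\in(0,1)$ and put $u=(1-\rho)u_n(\alpha)$. In view of (2.1), it suffices to prove that, uniformly in $\theta$ and $\widetilde\theta$,
$$|\log z|\le n^{-u+o(u)}\Delta_* .\tag{6.13}$$

The definition of $\Delta$ gives
$$|M(j+k\alpha)-z^k\widetilde M(j+k\alpha)|\le C^{j+k}\sqrt{j!\,k!}\,\Delta .\tag{6.14}$$
Using this at $(p,0)$ and $(0,q)$, together with $|z^q-1|\ge|z-1|$, we get
$$|\log z|\le e^{O(d)}\Big\{\Delta+\delta\sup_{[0,q]}|D'|\Big\}\le e^{O(d)}(\Delta+\delta).\tag{6.15}$$
This proves (6.13) if $\gamma\ge(1-o(1))u$. We may thus assume that $b:=u-\gamma\ge cu$. Then
$$b\le v=\chi H(v,\gamma)\le\chi H(b,\gamma).$$
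Also $b\log L\to\infty$ by Lemma 6.1, so $q/\gamma\to\infty$ by (6.3).

Let $(\omega,\omega',k_0)$ be one of the triples $(1,0,0)$, $(\alpha,0,1)$ and $(q\alpha,p,q)$. Put
$$F(\lambda)=M(\lambda+\omega)\widetilde M(\lambda+\omega')-z^{k_0}M(\lambda+\omega')\widetilde M(\lambda+\omega).$$
By (6.14), $|F(j+k\alpha)|\le W_{jk}\Delta$. For the first two triples, $\mathrm{TV}(F)\le C$. For the third, (6.15) gives
$$\mathrm{TV}(F)\le C^q(\delta+|\log z|)\le e^{O(d)}\delta\Delta_* .$$
Both products in $F$ are at least $C^{-\lambda-q}$ for $\lambda\ge0$. Hence
$$|\phi(\lambda+\omega)-\phi(\lambda+\omega')-k_0\log z|\le C^{\lambda+q}|F(\lambda)|.\tag{6.16}$$

*The case $\gamma\to0$.* Here $H(u,\gamma)=H(b,\gamma)-(1-2b)\sim H(b,\gamma)$, so Lemma 6.3 applies with $w=u$. By (6.11) and (6.16), for $0\le\lambda\le q$,
$$|\phi(\lambda+1)-\phi(\lambda)|\le n^{-b+o(u)}\Delta_*,$$
$$|\phi(\lambda+q\alpha)-\phi(\lambda+p)-q\log z|\le n^{-u+o(u)}\Delta_* .$$
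Insert these bounds in (6.12) with $(\omega,\omega')=(q\alpha,p)$. The integral on the right is over an interval of length $\delta$, and $\delta n^{-b}=n^{-u}$. This proves (6.13).

*The case $\gamma\ge c$.* Here $q\to\infty$. Apply Lemma 6.3 with $w=b$, and put $m'=\lceil bL/(q\log q)\rceil\asymp m$. Note that $e^{Cqm'}=n^{o(b)}$.

For the first two triples, the left side of (6.16) is at most $e_n=n^{-b+o(u)}\Delta_*$ on $[0,m'+q]$. Identity (6.12) with $(\omega,\omega')=(\alpha,0)$ gives $|\log z|\le2e_n$. Starting from $\phi(0)=0$ and moving by steps $1$ and $\alpha$, we obtain
$$|\phi(j+k\alpha)|\le(j+3k)e_n,\qquad 0\le j<m',\quad0\le k<q .$$
Hence $|D|\le n^{-b+o(u)}\Delta_*$ at these points.

Apply Lemma A.1 to these $q$ columns of length $m'$. By (A.1), all the products $s_{jk}$ are at least $Q_n^{-2q}$. Also $q^{-qm'}\le n^{-b}$. We conclude that $|D|\le n^{-b+o(u)}\Delta_*$ on $[0,q]$.

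On this interval, the Taylor polynomial of $D$ at zero of degree $\lceil L\rceil$ approximates $D$ within $1/n$, and its derivative approximates $D'$ within $1/n$. Markov's inequality [10] bounds the derivative of this polynomial by $2\lceil L\rceil^2/q$ times its maximum. Therefore
$$\sup_{[0,q]}|D'|\le n^{-b+o(u)}\Delta_* .$$
The first inequality of (6.15) now gives (6.13). □

### 6.4. Proof of Corollary 4.1

For $0<\gamma<1/2$ and $\chi>0$, let $u(\gamma,\chi)=\gamma+v$, where $v=\chi H(v,\gamma)$. This function is continuous and increases with $\chi$. We first show that
$$\inf_\gamma u(\gamma,1/\kappa)=\vartheta(\kappa),\qquad0<\kappa<\infty .\tag{6.17}$$
For $0<y<1/2$, the inequality $u(\gamma,1/\kappa)<y$ is equivalent to
$$h(\gamma):=\kappa\gamma+H(y-\gamma,\gamma)<\kappa y .$$
This forces $\gamma<y$, so we may let $\gamma$ range over $(0,\infty)$. The function $h$ is piecewise linear and tends to infinity at both ends. Its minimum is thus attained at a corner $\gamma=(1-2y)/(2K-2)$, with $K\ge2$. At this corner $h(\gamma)=\gamma\{K(K+1)+\kappa\}$, which is less than $\kappa y$ exactly when
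$$y>\frac{K(K+1)+\kappa}{2K(K+1+\kappa)} .$$
This proves (6.17).

Let $0<\kappa'<\kappa(\alpha)$ and fix $\gamma\in(0,1/2)$. Take $q\to\infty$ along a sequence realizing $\kappa(\alpha)$, and put $n=\lfloor\|q\alpha\|^{-1/\gamma}\rfloor$. Then $\gamma_q\to\gamma$, and $\chi_q\le1/\kappa'$ eventually. By (6.17),
$$\liminf u_n(\alpha)\le\vartheta(\kappa(\alpha)).$$
This inequality is trivial when $\kappa(\alpha)=0$.

Conversely, suppose that $\gamma_q+v_q\le1/2-c$ along a subsequence, with $q=q(n)$. By (6.4), eventually
$$q\le\log L,\qquad\gamma_q\ge1/\log L .\tag{6.18}$$
Hence $\log\log(1/\|q\alpha\|)\sim\log L$, and $q\to\infty$ because $\alpha$ is irrational. For any finite $\kappa'>\kappa(\alpha)$, we then have $\chi_q\ge1/\kappa'$ eventually, and so $\gamma_q+v_q\ge\vartheta(\kappa')$. This determines the lower limit of $u_n(\alpha)$.

Finally, take $n=\lceil\exp q_s\rceil$. By (4.1), every $q\le\log L$ satisfies $\gamma_q\le L^{-1}\log(2L)$, so (6.18) cannot hold. Thus $u_n(\alpha)\to1/2$ along this sequence. Theorem 3.1 completes the proof. □

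### 6.5. Proof of Theorem 5.1

For the lower bound, Lemma 6.1 provides $\alpha\in A$ with $u_n(\alpha)\sim u_n^*$. Take $r$ from Proposition 6.1. Apply Lemma 6.2 with $\zeta\equiv r$ for $\beta$. For $\alpha$, apply it with $\zeta(t)=\pm crt$, the sign being chosen so that the new exponent lies in $A$. Both nuisance laws are at least $G_0/3$, so their variances are at least $|J|^2/36$. The two-point inequality gives both lower bounds.

For the upper bound, consider $\theta$ and $\widetilde\theta=(\widetilde\beta,\widetilde\alpha,\widetilde G)$ in the parameter set, with $\Delta\le n^{-1/2+u_n^*}$. By (2.1), this condition fails for $\widetilde\theta=\widehat\theta$ with probability at most $8n^{-u_n^*}$. Put
$$\zeta(t)=\log(\widetilde\beta/\beta)+(\widetilde\alpha-\alpha)t,\qquad r=\max_J|\zeta|\asymp|\widetilde\beta-\beta|+|\widetilde\alpha-\alpha| .$$
Fix $\rho\in(0,1)$. It suffices to derive a contradiction from the assumption that $r>n^{-(1-\rho)u_n^*}$ along a sequence of such pairs.

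Choose $p,q$ as in (6.10), and define $\widetilde M$ and $D$ as before. In place of (6.14) we now have
$$\Big|D(j+k\alpha)-\int e^{(j+k\alpha)t}(e^{k\zeta(t)}-1)\,d\widetilde G(t)\Big|\le C^{j+k}\sqrt{j!\,k!}\,\Delta .\tag{6.19}$$
Let $t_*$ minimize $|\zeta|$ on $J$, taking an endpoint if $\zeta$ is constant. Then $\zeta(t)(t-t_*)$ has constant sign on $J$, and
$$|\zeta(t)|\ge r|t-t_*|/|J| .\tag{6.20}$$

*Step 1: a preliminary bound.* If $\delta>0$, expand $(x^{q\alpha-p}-1)/\delta$ in a Taylor series at the right endpoint of $I$. On $I$, this function is within $Ce^{-cd}$ of a polynomial of degree at most $d/2$ whose coefficients are bounded by $e^{Cd}$. Using (6.19) with $k=0$, we obtain
$$|D(j+q\alpha)|\le\delta e^{-cd}+n^{-1/2+o(1)},\qquad j=0,1 .$$
This also holds if $\delta=0$. By (6.20) and the lower bound on the variance,
$$\Big|\int e^{q\alpha t}(e^t-e^{t_*})(e^{q\zeta(t)}-1)\,d\widetilde G(t)\Big|\ge C^{-q}r .$$
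Combine these two bounds through (6.19) with $k=q$. Since $r>n^{-u_n^*}$ and $q=o(d)$, we get $r\le\delta e^{-cd}$.

We can therefore write $r=\delta n^{-b_0}$ with $b_0\ge c/\log L$. We have $\gamma+b_0<(1-\rho)u_n^*$, so $\gamma\to0$. Lemma 6.1 gives $\gamma+b_0\le(1-\rho/2)(\gamma+v)$ for large $n$. Put
$$b=(1+\rho/2)b_0,\qquad w=3u_n^* .$$
Then $b\le v\le\chi H(0,\gamma)\sim\chi H(w,\gamma)$ by (6.2), and Lemma 6.3 applies.

*Step 2: interpolation.* Put $\Phi(\lambda)=\int\zeta(t)e^{\lambda t}d\widetilde G(t)$. For $(\omega,\omega',k_0)$ equal to $(1,0,0)$ or $(q\alpha,p,q)$, let
$$F(\lambda)=D(\lambda+\omega)\Phi(\lambda+\omega')-D(\lambda+\omega')\Phi(\lambda+\omega)-k_0\Phi(\lambda+\omega)\Phi(\lambda+\omega').$$
Since $r\le\delta$, we have $\mathrm{TV}(F)\le C^q|\omega-\omega'|r$. For $t,t'\in J$ define
$$V(s)=U_\lambda(t+t',s)\,\{e^{k_0s+\omega t+\omega't'}-e^{\omega't+\omega t'}\}.$$
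Substitution of (6.19) gives
$$\sum c_{jk}(\lambda)F(j+k\alpha)=\iint\zeta(t')\{V(\zeta(t))-V(0)-\zeta(t)V'(0)\}\,d\widetilde G(t)\,d\widetilde G(t')+\mathcal E .$$
Indeed, $V(\zeta(t))-V(0)$ accounts for the first two terms of $F$. In the integral of $\zeta(t)\zeta(t')V'(0)$, the terms proportional to $k$ cancel by symmetry in $(t,t')$. What remains accounts for the third term of $F$.

By Lemma 6.3(b), the error satisfies
$$|\mathcal E|\le r\Delta\sum|c_{jk}(\lambda)|W_{jk}\le r\,n^{-2u_n^*+o(u_n^*)}\le r^2e^{-d}.$$
By Lemma 6.3(c), $|V(s)|\le n^{o(b)}|\omega-\omega'|$ for $|s|\le\delta$. Cauchy's inequalities then bound the double integral by $n^{o(b)}|\omega-\omega'|\,r(r/\delta)^2$. Moreover,
$$(r/\delta)^2\le n^{-b}=(r/\delta)\,n^{-\rho b_0/2}.$$
Consequently (6.11) yields
$$|F(\lambda)|\le r^2e^{-cd}\,|\omega-\omega'|/\delta,\qquad0\le\lambda\le q+5 .\tag{6.21}$$

*Step 3: the contradiction.* Let $\mu=(\log\widetilde M)'$, which takes its values in $J$. Since $\zeta$ is affine, $\Phi=\widetilde M\,\zeta(\mu)$. The derivative $\mu'(\lambda)$ is the variance of an exponential tilt of $\widetilde G$, so it is at least $V_0e^{-\lambda|J|}$.

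The images of $[p,p+2]$ and $[p+3,p+5]$ under $\mu$ are thus at least $C^{-q}$ apart. By (6.20), after enlarging $C$, we have $|\Phi|\ge C^{-q}r$ on one of these two intervals.

On that interval put $\psi=D/\Phi$. Whenever the arguments lie in the interval, (6.21) gives, uniformly,
$$\psi(\lambda+q\alpha)-\psi(\lambda+p)=q+o(1),\qquad\psi(\lambda+1)-\psi(\lambda)=o(1/\delta).$$
Apply (6.12) with $(\omega,\omega')=(q\alpha,p)$ to $\psi(\cdot+1/2)$ or to $\psi(\cdot+7/2)$, according to the interval. Its left side is $q+o(1)$ and its right side is $o(1)$. This is impossible. □

## APPENDIX

We first treat interpolation on a union of arithmetic progressions, which we call columns. We then choose their lengths to prove Lemma 6.3.

**LEMMA A.1.** *Let $1\le Q\le m$ and $1\le m_k\le m$ be integers, and put $N=\sum_{k<Q}m_k$. Suppose that the nodes $j+k\alpha$, with $0\le k<Q$ and $0\le j<m_k$, are distinct. Let $c_{jk}$ be their Lagrange basis. Let $s_{jk}$ be the product of those distances from $j+k\alpha$ to the other nodes which are less than $1/2$. If $0\le\lambda\le C_0m$ and $|\operatorname{Re}t|\le C_0$, then*
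$$|c_{jk}(\lambda)|\le\frac{e^{CQm}}{s_{jk}},\qquad\Big|e^{\lambda t}-\sum c_{jk}(\lambda)e^{(j+k\alpha)t}\Big|\le e^{CQm}\Big(\frac{|t|}Q\Big)^N,$$
*where $C$ depends only on $C_0$.*

PROOF. All the points involved lie in $[0,Cm]$. By (6.1), the interpolation error is at most $e^{Cm}(Cm|t|)^N/N!$. Since $(CQm)^N/N!\le e^{CQm}$, the second bound follows.

Order the distances from a given node to the nodes of one column, starting with rank zero. The distance of rank $l\ge1$ is at least $l/2$. The distance of rank zero is either at least $1/2$, or a factor of $s_{jk}$, or the omitted distance from the node to itself. Thus the denominator of $c_{jk}$ has modulus at least
$$s_{jk}\prod_{k'<Q}2^{-m_{k'}}(m_{k'}-1)!\,.$$
The numerator has modulus at most $(Cm)^N$. As $(2Cm)^{m_{k'}}/(m_{k'}-1)!\le me^{2Cm}$, the first bound follows. □

PROOF OF LEMMA 6.3. Write $k\alpha=kp/q\pm k\delta/q$. By (6.10), for $0<|k|<Q_n$,
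$$\|k\alpha\|\ge\frac{1-|k|\delta}q\ge Q_n^{-2}\ \text{ if }q\nmid k,\qquad\|k\alpha\|\ge\delta\ \text{ if }q\mid k .\tag{A.1}$$

Put $x_i=1-2w-2i\gamma$. Let $K\ge1$ be the largest integer such that $x_{K-1}>0$ and $Kq\le Q_n$. Set
$$Q=Kq,\qquad N_0=qd\sum_{i<K}x_i\asymp Qd .$$
If $Q>Q_n/2$, then $N_0/L\to\infty$. Otherwise $x_K\le0$, so $K\ge c/\gamma$ and $N_0\log Q\ge(1-o(1))\chi H(w,\gamma)L$. In both cases $Q\to\infty$, and we can choose $a\in(0,1]$ with $aN_0\log Q\sim bL$.

For $k<Q$, give column $k$ the length $m_k=\lceil a\,x_{\lfloor k/q\rfloor}d\rceil$, and put $m=\lceil ad\rceil$. Then
$$N\ge aN_0,\qquad Qm\asymp bL/\log Q=o(bL).$$
In particular, $m\ge\sqrt L\ge Q$ for large $n$. If $\gamma$ is bounded below, then $K$ is bounded and $m\asymp bL/(q\log q)$. The nodes are distinct by (A.1), and we take their Lagrange basis for the $c_{jk}$. Part (a) now follows from Lemma A.1.

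*Proof of* (b). Fix a node $(j,k)$, and let $i$ be the largest index less than $K$ with $\lceil ax_id\rceil>j-Q$. A column $k'$ containing a node within $1/2$ of $j+k\alpha$ must satisfy $k'<(i+1)q$. Besides column $k$ itself, at most $i$ such columns have $k'\equiv k\pmod q$. By (A.1),
$$s_{jk}\ge Q_n^{-2Q}\delta^i .$$
Also $j\le x_id+Q+1$, so $W_{jk}\le e^{O(d)}L^{j/2}\le e^{O(d)}n^{x_i/2}$. Since $x_i/2+i\gamma=1/2-w$, Lemma A.1 gives (b).

*Proof of* (c). The function $U_\lambda(t,s)$ is a polynomial of degree less than $Q$ in $e^s$. For integers $0\le l<Q$,
$$U_\lambda(t,2\pi\mathrm il\alpha)=U_\lambda(t+2\pi\mathrm il,0),$$
and Lemma A.1 bounds the modulus of this value by $e^{CQm}$. We recover the polynomial by Lagrange interpolation at the $Q$ points $e^{2\pi\mathrm il\alpha}$.

By (A.1), each denominator has modulus at least $Q_n^{-2Q}\delta^{K-1}$. For $|s|\le\delta$, each numerator has at least $K-1$ factors of modulus at most $CK\delta$, coming from the multiples $l$ of $q$. Its other factors are bounded by a constant. The powers of $\delta$ cancel, and
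$$|U_\lambda(t,s)|\le Q\,(CQ_n)^{3Q}e^{CQm}=n^{o(b)} .\qquad\square$$
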